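# Spending Is Not Forgetting: Sharp Limits of Transient Momentum Gating

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment-Gated Momentum (AGAM) scales the momentum applied at each step by one scalar per tensor and never alters the stored buffer. Its gate is presented as a soft restart. We ask whether a gate that deletes nothing can do the work of a restart, and we determine the best performance of **any** such gate on quadratics, even one that knows the loss in advance. Let $\kappa$ be the condition number and let the momentum $\beta$ be in the underdamped range. On a large tensor, the smallest worst-case relative loss after $T\le\kappa/100$ steps is, up to absolute constants,

$$\frac{\beta^T}{1+(1+\beta+\dots+\beta^{T-1})/\sqrt\kappa}.$$

With a long memory, accuracy $\varepsilon$ therefore costs $\Theta(\sqrt\kappa/\varepsilon)$ steps, against $O(\sqrt\kappa\log(1/\varepsilon))$ with a true restart. An explicit schedule that ignores alignment attains the optimum. AGAM's cosine gate acts as a restart on a scalar, but on a large tensor it stalls at a constant fraction of the initial loss. For a tensor with $d$ entries, the lower bound lasts for order $d\sqrt\kappa$ steps, and on our test problem this duration is sharp up to logarithms.

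## 1 Introduction

Momentum accelerates optimization when its memory matches the curvature of the loss (Polyak, 1964). If the memory is too long, the iterates oscillate and the loss decays only as fast as the buffer forgets. Restarts repair this by emptying the buffer (O'Donoghue & Candès, 2015).

AGAM (Anonymous, 2027) separates the momentum that is *kept* from the momentum that is *spent*. Its buffer follows the heavy-ball recursion, and a gate in $[0,1]$ sets the share of the history that enters the current step. The gate is *transient*, since its output is never stored. It is also *tensor-wise*, since all entries of a tensor share it.

On a scalar problem this works well: the gate closes just after the iterate crosses the minimizer. A tensor, however, holds many oscillations that cross zero at different times, and it has only one gate. This raises a question about the design itself, whatever formula is used for the gate. **How much can be gained by choosing how to spend a buffer that one may not edit?**

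**Our approach.** We treat the gates as an arbitrary sequence. The final iterate and buffer are then polynomials in the Hessian eigenvalue. Because the buffer recursion is untouched, their ratio maps a complex half-disk into the upper half-plane. This prevents the iterate and the buffer from both being small on most of a band of eigenvalues. A gate can lower the loss faster than the buffer forgets only by making the buffer relatively larger.

**Key contributions:**

- **Structural:** We prove a lower bound on the product of the loss and the total energy, valid for every transient gate and every bounded learning-rate schedule (Theorem 1).
- **Algorithmic:** We give an explicit gate that matches the resulting loss bound up to an absolute constant (Theorem 2).
- **Diagnostic:** We show that alignment-driven gates, including AGAM's, stall on large tensors (Theorem 3). We also identify the tensor size at which the obstruction appears (Theorem 4 and Corollary 5).
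- **Comparative:** Even with the best constant $\beta$, the optimal rate of transient gating on convex quadratics is $\Theta(\log T/T^2)$, whereas a stored gate attains $O(1/T^2)$ (Theorem 6).

## 2 Related Work

### 2.1 Alignment-Aware and Quasi-Hyperbolic Momentum

Anonymous (2027) proves a one-step descent certificate and a stationarity bound for AGAM, and compares transient with stored gates experimentally. A constant gate gives quasi-hyperbolic momentum (Ma & Yarats, 2019). The closest result to ours is Theorem 3 of Gitman et al. (2019), which gives the exact asymptotic rate of that method on quadratics for constant parameters. We optimize over all gate sequences at a finite horizon. We know of no earlier lower bound specific to this class.

### 2.2 Restarts and Lower Bounds

Restarts and momentum schedules change the stored recursion. On convex quadratics, such a schedule gives heavy ball the rate $O(1/T^2)$ (Flammarion & Bach, 2015; Orvieto, 2023). Oracle lower bounds (Nemirovski & Yudin, 1983) apply equally to stored and transient gates, so they cannot separate them. The heavy-ball lower bounds of Goujaud et al. (2023) and Ma & Zhang (2026) concern constant or predetermined parameters and use non-quadratic losses. Our loss is a fixed quadratic, and the gates may be chosen after seeing it.

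### 2.3 Spectral Theory and Parametric Cooling

Our tools are borrowed from other fields. In continuous time, a gate plays the role of the mass density of a string (Kac & Krein, 1974). Our averaged bounds adapt the spectral formula of Carmona (1983) and the fractional-moment inequality of Kolmogorov (1925) to a damped recurrence that is not self-adjoint.

Theorem 4 superposes resonant modulations. That idea appears in constructions of embedded eigenvalues (Naboko, 1986) and in multimode parametric cooling (Ghosh et al., 2022). We control its error in the Wiener algebra, in the manner of Baxter (1961). A cooling time proportional to the number of oscillators is also familiar from particle beams (van der Meer, 1985).

## 3 Method: Transient Gates

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

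### 3.1 A Rule-Agnostic Model

Let $f(x)=\frac12x^\top Ax$ with $\mu I\preceq A\preceq I$, and put $\kappa=1/\mu$. Fix $\beta\in(0,1]$. With $g_t=\nabla f(x_t)$ and $m_{-1}=0$, a **transient run** updates each tensor $k$ by

$$m_t=\beta m_{t-1}+g_t,\qquad x^{(k)}_{t+1}=x^{(k)}_t-\eta_t\big(g^{(k)}_t+\gamma^{(k)}_t\beta m^{(k)}_{t-1}\big).\tag{1}$$

The numbers $\eta_t,\gamma_t^{(k)}\in[0,1]$ are arbitrary. They may depend on $A$, on the trajectory and on the horizon. AGAM-SGD is the choice $\gamma_t^{(k)}=\frac12\big(1+\operatorname{cossim}(g_t^{(k)},m_t^{(k)})\big)$.

We write

$$p_t=\beta m_{t-1},\qquad f_t=f(x_t),\qquad E_t=f_t+\tfrac14\|p_t\|^2,$$

and call $E_t$ the energy. The memory length and the target rate are

$$H_T=\sum_{j=0}^{T-1}\beta^j,\qquad \psi_T=\frac{\beta^T}{1+H_T/\sqrt\kappa}.$$

We call $\beta$ **underdamped** if $1-\beta\le1/(3\sqrt\kappa)$. This is the situation that restarts are meant to repair.

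### 3.2 The Test Problem

The problem $\mathcal P_d$ has one tensor with $d$ entries and evenly spaced curvatures:

$$A=\operatorname{diag}(h_1,\dots,h_d),\qquad h_j=\mu(1+j/d),\qquad x_0=(1,\dots,1).\tag{2}$$

It represents a flat tensor in a model whose sharpest direction limits the learning rate. One can make that direction explicit by adding a second tensor of curvature 1 that holds half of the initial loss. No gate then makes a constant learning rate $\eta\ge4$ converge, and $1<\eta<4$ changes our lower bounds only by constants (Appendix F).

### 3.3 An Optimal Gate

Set $\eta_t=1$ and give every tensor the gate

$$\gamma_t=R_t^{-2},\qquad R_0=2,\qquad R_{t+1}=\beta\,(R_t+\sqrt\mu).\tag{3}$$

The scalar $R_t$ is itself a momentum buffer, fed with a constant input. For $\beta=1$, the gate is $(2+t/\sqrt\kappa)^{-2}$.

### 3.4 Design Rationale

The following picture is informal and is not used in the proofs. Along a flat eigendirection, a step of (1) multiplies area in the $(x,p)$ plane by almost exactly $\beta$, whatever the gate. A single trajectory can still be steered to the origin. Trajectories with many different frequencies behave like a region of positive area, which can be narrowed in $x$ only by stretching it in $p$. The buffer sums about $H_T$ gradients, which limits the stretching. Schedule (3) closes the gate slowly enough to reach that limit.

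## 4 Theoretical Evaluation

We address four questions. **Q1:** What is the most that any transient gate can achieve? **Q2:** How much of this does the cosine gate achieve? **Q3:** How many entries can one gate control? **Q4:** Does tuning $\beta$ remove the gap? All proofs are in the appendices.

### 4.1 The Best Transient Gate

**Theorem 1** (Loss–buffer trade-off)**.** *Let $\beta\in(0,1]$, $1\le T\le\kappa/100$ and $d\ge CT/\sqrt\kappa$. Every transient run on $\mathcal P_d$ satisfies*

$$\text{(a)}\quad f_T\,E_T\ge c\,\beta^{2T}f_0^2,\qquad\qquad\text{(b)}\quad f_T\ge c\,\psi_T f_0.$$

**Theorem 2** (Matching upper bound)**.** *Let $\beta$ be underdamped and $1\le T\le\kappa/100$. For every $A$ with $\mu I\preceq A\preceq I$, every starting point and every partition into tensors, schedule (3) gives*

$$f_T\le7\,\psi_Tf_0.$$

Together these answer Q1. Forgetting contributes the exponential factor $\beta^T$. The best possible spending contributes a factor that is only linear in the memory length. A tensor with $C\sqrt\kappa$ entries suffices for the whole range of $T$, which extends to the time scale of plain gradient descent.

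Compare a true restart. Since $H_T\ge T\beta^T$, we have $\psi_T\le\sqrt\kappa/T$. For large $\kappa$, emptying the buffer and resetting (3) every $\lceil14\sqrt\kappa\rceil$ steps therefore halves the loss each time. This reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps, for every underdamped $\beta$.

### 4.2 Alignment-Driven Gates

Call a gate on a tensor **alignment-driven** if $(\gamma_t-\frac12)\langle g_t,m_t\rangle\ge0$ at every step. The class contains AGAM's cosine gate, its norm-clamped implementation and the hard-reset ablation of Anonymous (2027).

**Theorem 3** (A restart on scalars, a stall on tensors)**.**

*(a) Let $\kappa\ge C$ and let $\beta$ be underdamped. On $\mathcal P_1$, AGAM-SGD with $\eta_t=1$ reaches $f_t\le16f_0/\kappa$ at some $t\le C\sqrt\kappa$.*

*(b) Under the hypotheses of Theorem 1, every alignment-driven gate with a constant learning rate $\eta\in(0,1]$ satisfies $f_T\ge c\beta^{2T}f_0$ on $\mathcal P_d$.*

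For $\beta\ge1/2$, AGAM therefore retains a constant fraction of its initial loss for all

$$T\le c\min\Big\{\frac1{1-\beta},\ \kappa,\ d\sqrt\kappa\Big\}.$$

For example, take $\beta=1-1/\kappa$ and $d\ge C\sqrt\kappa$. To reduce the loss by a sufficiently large fixed factor, AGAM needs $\Omega(\kappa)$ steps, while schedule (3) needs $O(\sqrt\kappa)$.

The cause is the property that makes alignment gating look safe. Such a gate keeps the energy bounded, and by Theorem 1(a), bounded energy keeps the loss large (Q2).

### 4.3 Tensor Size

**Theorem 4** (One gate can damp $d$ modes)**.** *Let $\kappa\ge C$, let $\beta$ be underdamped and let $\varepsilon\in(0,1)$. For every $d$, some transient run on $\mathcal P_d$ with $\eta_t=1$ reaches $f_T\le\varepsilon f_0$ at a time*

$$T\le Cd\sqrt\kappa\,\log^2(d\kappa)\log(2/\varepsilon).$$

Define

$$N_*(\varepsilon)=\frac1{1-\beta}\log\Big(1+\frac{(1-\beta)\sqrt\kappa}{\varepsilon}\Big),$$

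with $N_*(\varepsilon)=\sqrt\kappa/\varepsilon$ at $\beta=1$.

**Corollary 5** (Step count)**.** *Let $\beta$ be underdamped, $\varepsilon\le c$ and $N_*(\varepsilon)\le c\kappa$. Let $N_{\rm opt}$ be the least number of steps in which a transient run on $\mathcal P_d$ can reach $f_T\le\varepsilon f_0$. Then*

$$c\min\{N_*,\ d\sqrt\kappa\}\le N_{\rm opt}\le C\min\{N_*,\ d\sqrt\kappa\log^2(d\kappa)\log(2/\varepsilon)\}.$$

When $(1-\beta)\sqrt\kappa\le\varepsilon$, the cost is $\sqrt\kappa\min\{d,1/\varepsilon\}$ up to logarithms. Declining to edit the buffer thus costs a factor equal to the tensor size, until that factor saturates at $1/\varepsilon$ (Q3).

### 4.4 Tuned Momentum

Let $\mathcal R_T(\beta)$ be the supremum, over single-tensor quadratics of any dimension with $0\preceq A\preceq I$ and $\|x_0\|\le1$, of the smallest $f_T$ that a transient run can reach.

**Theorem 6** (No constant memory is optimal)**.** *For $T\ge10$,*

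$$\inf_{\beta\in(0,1]}\mathcal R_T(\beta)\asymp\frac{\log T}{T^2}.$$

*Ungated heavy ball with a suitable $\beta$ attains the upper bound.*

A stored gate removes the logarithm. The method of Flammarion & Bach (2015) can be written as

$$m_t=\tfrac{t^2}{(t+1)^2}\,m_{t-1}+g_t,\qquad x_{t+1}=x_t-\tfrac{t+1}{t+2}\,m_t.$$

It gives $x_T=U_T(I-A/2)x_0/(T+1)$, where $U_T$ is the Chebyshev polynomial of the second kind, and hence $f_T\le\frac23(T+1)^{-2}$. The separation therefore survives tuning (Q4).

## 5 Conclusion

A transient gate can stand in for a restart on a scalar, but not on a large tensor. There, the most it can gain over the buffer's own decay is the factor $1+H_T/\sqrt\kappa$. A schedule that ignores alignment obtains this gain, while alignment-driven gates stall.

The lower bounds apply to any class of losses that contains the quadratics. They assume exact gradients, the heavy-ball buffer and bounded learning rates, and they do not cover AGAM-Adam or AGAM-Lion. Theorem 4 is proved for $\mathcal P_d$ and not for arbitrary spectra. The constants are not optimized, so the results make no numerical prediction for $\beta=0.9$ and do not contradict AGAM's stochastic training experiments.

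## A Proof of Theorem 1

In all appendices, $n=\sqrt\kappa$, $\delta=1-\beta$ and $H=H_T$. Let

$$J=[\mu,2\mu],\qquad\Omega=\{h\in\mathbb C:\ |h|<4\mu,\ \operatorname{Im}h>0\},$$

and let $\operatorname{avg}$ denote the Lebesgue average over $J$.

### A.1 Reduction to polynomials

Fix a run and record its coefficients $a_t=\eta_t$ and $b_t=\eta_t\gamma_t$. However they were chosen, they are now fixed numbers with $0\le b_t\le a_t\le1$. For $h\in\mathbb C$, consider the scalar recurrence

$$x_{t+1}=(1-a_th)x_t-b_tp_t,\qquad p_{t+1}=\beta(p_t+hx_t).\tag{4}$$

Let $(X,P)$ and $(Y,Q)$ be its values at time $T$ from the initial states $(1,0)$ and $(0,1)$. They are real polynomials in $h$, with $X(0)=1$ and $P(0)=0$. Coordinate $j$ of the run ends at $(X(h_j),P(h_j))$. Taking determinants gives

$$XQ-YP=\beta^T\prod_{t<T}D_t,\qquad D_t=1-(a_t-b_t)h.\tag{5}$$

We need two elementary bounds. First,

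$$X(h)\ge1-hTH\qquad\text{if }0\le h\le1/(TH).\tag{6}$$

Indeed, if $t<T$ and $x_0,\dots,x_t\in[0,1]$, then $p_t\ge0$ and $hx_t+p_t\le hH$. Thus $x_t-hH\le x_{t+1}\le x_t$, and (6) follows by induction. Second, for $|h|\le4\mu$ the triangle inequality gives

$$|x_{t+1}|+n|p_{t+1}|\le(1+8/n)\,(|x_t|+n|p_t|).\tag{7}$$

If $T<n/10$, then (6) gives $X\ge0.98$ on $J$, and both claims hold. From now on, $n/10\le T\le\kappa/100$.

### A.2 A flux inequality

For $|h|\le4\mu$, put $w_t=\beta^{-t}\prod_{s<t}|D_s|^{-1}$. Since $\mu T\le1/100$, we have $\frac12\le\beta^tw_t\le2$ for $t\le T$.

**Lemma A.1.** *Let $h\in\Omega$ and $v=\operatorname{Im}h$. For any complex solution of (4), put $I_t=\operatorname{Im}(\bar x_tp_t)$ and $S=\sum_{t<T}\beta^{-t}|x_t|^2$. Then*

$$\beta^{-t/2}|p_t|\le|p_0|+4\mu\sqrt{HS}\qquad(t\le T),\tag{8}$$

$$w_TI_T-I_0\ge v\,\big(S/8-8T|p_0|^2\big).\tag{9}$$

*Proof.* The buffer satisfies $p_t=\beta^tp_0+h\sum_{s<t}\beta^{t-s}x_s$. Cauchy–Schwarz gives (8).

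Expanding (4) gives the exact identity

$$I_{t+1}/\beta=\operatorname{Im}\big(\bar D_t\,\bar x_tp_t\big)+v|x_t|^2.$$

Since $\operatorname{Re}D_t>0$ and $|\operatorname{Im}D_t|\le v$, we have $\big|\bar D_t-|D_t|\big|\le2v$. Hence

$$I_{t+1}/\beta-|D_t|I_t\ge v\big(|x_t|^2-2|x_t||p_t|\big)\ge v\big(\tfrac12|x_t|^2-2|p_t|^2\big).$$

Multiplying by $\beta w_{t+1}\in[\frac12\beta^{-t},2\beta^{-t}]$ yields

$$w_{t+1}I_{t+1}-w_tI_t\ge v\beta^{-t}\big(\tfrac14|x_t|^2-4|p_t|^2\big).$$

By (8) and $H\le T$, we have $\sum_{t<T}\beta^{-t}|p_t|^2\le2T|p_0|^2+32\mu^2T^2S$. Sum over $t$ and use $128\mu^2T^2\le1/8$. □

### A.3 Two averaged bounds

Let $U\ge0$ be harmonic on $\Omega$, and suppose it extends continuously to all but finitely many points of $J$. Then

$$\operatorname{avg}U\le C\,U(i\mu).\tag{10}$$

To see this, rescale to $\mu=1$ and map $\Omega$ conformally onto the unit disk, sending $i$ to $0$. By reflection, the map extends across $J$ with nonvanishing derivative. The mean value property and Fatou's lemma then give (10).

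**Lemma A.2.** *For every $\Lambda>0$,*

$$\operatorname{avg}\,|P/X|^{1/2}\le C(\mu H)^{1/2},\tag{11}$$

$$\operatorname{avg}\,\frac1{X^2+P^2/\Lambda^2}\le Cn\Lambda\,\beta^{-T}.\tag{12}$$

*Proof of (11).* Apply Lemma A.1 to the solution that starts at $(1,0)$. It has $S\ge1$, so

$$w_T\operatorname{Im}(\bar XP)\ge vS/8>0\qquad\text{on }\Omega.$$

Thus $X$ has no zero in $\Omega$, and $F=P/X$ has positive imaginary part there. At $h=i\mu$ we get $w_T|X||P|\ge\mu S/8$, while (8) gives $w_T|P|^2\le32\mu^2HS$. Dividing gives $|F(i\mu)|\le256\mu H$.

The function $U=\operatorname{Re}\sqrt{-iF}$, with the principal square root, is harmonic and lies between $|F|^{1/2}/\sqrt2$ and $|F|^{1/2}$. Apply (10).

*Proof of (12).* The polynomial $P+i\Lambda X$ has no zero in $\Omega$, because $\operatorname{Im}F>0$. It has none on $J$, because $X$ and $P$ are real there and cannot both vanish, by (5). Define

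$$G=-\frac{Q+i\Lambda Y}{P+i\Lambda X}.$$

The solution that starts at $(G,1)$ ends with $p_T=-i\Lambda x_T$. For this solution $I_T\le0$ and $I_0=-\operatorname{Im}G$, so (9) gives

$$U:=\operatorname{Im}(G+8Th)\ge vS/8\ge0\qquad\text{on }\Omega.\tag{13}$$

On $J$, identity (5) gives

$$U=\frac{\Lambda(XQ-YP)}{\Lambda^2X^2+P^2}\ge\frac{\beta^T}{2\Lambda}\cdot\frac1{X^2+P^2/\Lambda^2}.$$

By (10), it remains to prove $|G(i\mu)|\le Cn$.

Take $h=i\mu$ and suppose $|G|\ge n$. For $t\le n/10$, (7) gives $|x_t|+n|p_t|\le2e^{0.8}|G|\le5|G|$. Hence

$$|x_{t+1}-x_t|\le\mu|x_t|+|p_t|\le5|G|/n.$$

It follows that $|x_t|\ge|G|/2$ for $t\le n/10$, and so $S\ge n|G|^2/40$. On the other hand, (13) gives $\mu S\le8|G|+64\mu T\le9|G|$. Therefore $|G|\le360n$. □

### A.4 From the band to the grid

Let $Z$ be either $X^2$ or $X^2+P^2/\Lambda^2$ with $\Lambda\ge1/n$, and let $0<\theta\le1/2$.

**Claim.** *If $\{h\in J:Z(h)<\theta\}$ has measure at most $\mu/4$, then $\sum_jZ(h_j)\ge d\theta/2$.*

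We have $Z(0)=1$, and (7) gives $|Z|\le e^{16T/n}$ on $|h|\le4\mu$. By Jensen's formula, the number of zeros of $Z-\theta$ in $|h|\le2\mu$ is at most

$$(16T/n+\log3)/\log2\le CT/n.$$

The sublevel set is therefore a union of at most $CT/n$ intervals. An interval of length $\ell$ contains at most $d\ell/\mu+1$ grid points. So the set contains at most $d/4+CT/n$ grid points, which is at most $d/2$ by the hypothesis on $d$. This proves the claim.

**Part (b).** Take $\Lambda=1/n+\mu H$, so that $n\Lambda=1+H/n$. Apply Markov's inequality to (11) and (12). Outside a subset of $J$ of measure at most $\mu/4$,

$$|P|\le C\Lambda|X|\qquad\text{and}\qquad X^2+P^2/\Lambda^2\ge c\psi_T.$$

There $X^2\ge c\psi_T$, with a smaller $c$. The claim gives $\sum_jX(h_j)^2\ge cd\psi_T$. Since $f_T\ge\frac\mu2\sum_jX(h_j)^2$ and $f_0\le\mu d$, part (b) follows.

**Part (a).** For $\tau\in(0,1]$, take $\Lambda=1/(n\tau)$. Then (12), Markov's inequality and the claim give

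$$\sum_j\big(X(h_j)^2+\tau^2P(h_j)^2/\mu\big)\ge cd\,\tau\beta^T.$$

Multiplying by $\mu$ gives $f_T+\tau^2E_T\ge c\tau\beta^Tf_0$. By part (b), $f_T>0$, so we may choose $\tau=\sqrt{f_T/E_T}$. This gives $\sqrt{f_TE_T}\ge c\beta^Tf_0$. □

## B Proof of Theorem 2

All tensors use the same gate, so we may treat one eigenvalue $h\in[\mu,1]$ with $x_0=1$. Put $\omega=\sqrt\mu$.

Underdamping gives $R_1=\beta(2+\omega)\ge2$. Since $R_{t+2}-R_{t+1}=\beta(R_{t+1}-R_t)$, the sequence $R_t$ is nondecreasing. Define

$$\rho_t=1/R_t\le\tfrac12,\qquad y_t=\rho_tm_t,\qquad q_t=\frac{\beta\rho_{t+1}}{\rho_t}=\frac1{1+\omega\rho_t}.$$

Drop the index and use primes for time $t+1$. With $\chi=1-\rho^2\in[\frac34,1]$, the update is

$$x'=(1-\chi h)x-\rho y,\qquad y'=qy+\rho'hx'.$$

We use the usual Lyapunov function of a damped oscillator, $V=hx^2-\omega xy+y^2$. Because $\omega^2\le h$, it satisfies $V\ge\frac34\max\{hx^2,y^2\}$. Expanding gives

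$$V'=(1-\omega\rho')hx'^2+q(q+\omega\rho)y^2-q\omega(1-\chi h)xy+2q\rho'hx'y+\rho'^2h^2x'^2.$$

From $q\rho\le\rho'\le\rho\le\frac12$ and $1-q=q\omega\rho$, we obtain

$$1-\omega\rho'\le q,\qquad q+\omega\rho\le1+\frac\mu4,\qquad\frac{\rho'^2}q\le\frac12,\qquad0\le\rho-\rho'\le\frac\omega4.$$

Substituting $\rho y=x-x'-\chi hx$ gives the identity

$$hx'^2+2\rho hx'y=hx^2-\chi h^2(x^2+x'^2)-h(1-\chi h)(x-x')^2.$$

Its last term is nonpositive. Combining these facts,

$$\frac{V'}q\le V+\frac\mu4y^2+\chi\big(\omega hxy-h^2x^2\big)+\Big(\frac\omega2|hx'||y|-\frac14h^2x'^2\Big).$$

Each bracket is at most $\mu y^2/4$. Hence $V'/q\le V+\frac34\mu y^2\le(1+\mu)V$.

Now $y_0=h/2$ gives $V_0\le\frac54h$, and $\prod_{t<T}q_t=2\beta^T/R_T$. Therefore

$$x_T^2\le\frac{10}3\,e^{\mu T}\,\frac{\beta^T}{R_T}.$$

Finally, $R_T\ge2$ and $R_T=2\beta^T+\beta\omega H\ge\frac23\omega H$, so $1+\omega H\le2R_T$. Thus $x_T^2\le\frac{20}3e^{0.01}\psi_T\le7\psi_T$. □

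## C Proof of Theorem 3

**Part (b).** A constant learning rate $\eta$ on $f$ gives the same iterates as learning rate 1 on $\eta f$. This replaces $\kappa$ by $\kappa/\eta$ and preserves the hypotheses, so assume $\eta=1$.

The applied direction is

$$u_t=g_t+\gamma_tp_t=(1-\gamma_t)g_t+\gamma_tm_t.$$

An alignment-driven gate gives $\langle g_t,u_t\rangle\ge\frac12\langle g_t,m_t\rangle$. Since $A\preceq2\mu I$ and $p_t=m_t-g_t$,

$$f_{t+1}\le f_t-\tfrac12\langle g_t,m_t\rangle+\mu\|u_t\|^2,$$

$$\tfrac14\|p_{t+1}\|^2\le\tfrac14\|m_t\|^2\le\tfrac14\|p_t\|^2+\tfrac12\langle g_t,m_t\rangle.$$

Also $\|u_t\|^2\le2\|g_t\|^2+2\|p_t\|^2\le8E_t$. Adding gives $E_{t+1}\le(1+8\mu)E_t$. Hence $E_t\le2f_0$ for $t\le\kappa/100$, and Theorem 1(a) completes the proof.

**Part (a).** Here $h=2\mu$ and $f_0=\mu$. While the iterates remain positive, so do $g_t$ and $m_t$. The gate is then 1 and the run is heavy ball.

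The roots of $z^2-(1+\beta-h)z+\beta$ have squared imaginary part $\beta h-(\delta-h)^2/4\asymp\mu$. Their arguments therefore have size $\asymp1/n$, and a first nonpositive iterate $x_t$ occurs at some $t\le Cn\le\kappa/100$. The step that produces it has squared length at most $8E_{t-1}\le16\mu$. So $x_t^2\le16\mu$. □

## D Proofs of Theorem 4 and Corollary 5

### D.1 Oscillator coordinates

Write $\gamma_t=\frac12+s_t$. For $s_t=0$ and $h\in J$, the matrix of (4) has eigenvalues $\zeta$ and $\bar\zeta$, where $\operatorname{Im}\zeta>0$ and

$$|\zeta|^2=\beta(1-h/2)\le1,\qquad\operatorname{Re}\zeta=\frac{1+\beta-h}2,\qquad(\operatorname{Im}\zeta)^2=\frac{\beta h}2-\frac{(\delta-h)^2}4\asymp\mu.$$

The last expression has derivative $(1-h)/2$ in $h$, and $\operatorname{Re}\zeta\in[\frac12,1]$ is decreasing. So $\vartheta=\arg\zeta$ satisfies $\vartheta\asymp1/n$ and $d\vartheta/dh\ge cn$. Put $\vartheta_j=\vartheta(h_j)$. For large $\kappa$, the frequencies $0,\pm2\vartheta_1,\dots,\pm2\vartheta_d$ are then pairwise at least $c/(dn)$ apart modulo $2\pi$.

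For each mode, define the eigen-coordinate $z=\beta hx+(\beta-\bar\zeta)p$. Then

$$\operatorname{Im}z=p\operatorname{Im}\zeta,\qquad\operatorname{Re}z=\beta hx+\tfrac12(h-\delta)p.$$

Thus $|x|\le C|z|/\mu$, and initially $|z|\le2\mu$. By (5), the state never vanishes, so neither does $z$. With the gate included,

$$z_{t+1}=\zeta z_t-\frac{\beta h}{\operatorname{Im}\zeta}\,s_t\operatorname{Im}z_t.$$

Consider a window of $N$ steps, with time counted from its start. Writing $z_t=\zeta^tz_0u_t$ gives $u_0=1$ and

$$u_{t+1}=u_t+s_t(e_t\bar u_t-\nu u_t),\qquad\nu=\frac{\beta h}{2i\zeta\operatorname{Im}\zeta},\qquad e_t=\nu\,\frac{\bar z_0}{z_0}\,e^{-2i\vartheta t}.\tag{14}$$

Here $|\nu|=|e_t|\asymp1/n$.

### D.2 One window contracts every mode

Let $N=\lceil Kdn\log(2d)\rceil$ and $\alpha=1/(K\log N)$. We choose the large absolute constant $K$ last, and the constants below do not depend on it. With $e_{j,t}$ the coefficient in (14) for mode $j$, set

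$$s_t=-\frac{2\alpha}N\sum_{j=1}^d\operatorname{Re}\frac1{e_{j,t}}.$$

This is a sum of $2d$ exponentials with frequencies $\pm2\vartheta_j$ and coefficients of size $O(\alpha n/N)$. In particular, $|s_t|\le C\alpha/K\le\frac12$, so the gate is admissible.

We combine the frequency separation with the bound

$$\Big|\sum_{t<N}e^{i\xi t}\Big|\le\min\Big\{N,\ \frac\pi{\operatorname{dist}(\xi,2\pi\mathbb Z)}\Big\}.$$

In each sum below, the nonresonant terms contribute at most $C\frac\alpha N\sum_{l\le2d}\frac{dn}l=O(\alpha/K)$. In the third sum, the at most two nearest frequencies contribute $O(\alpha)$. For every mode we obtain

$$\sum_{t<N}s_te_t=-\alpha+O\Big(\frac\alpha K\Big),\qquad\nu\sum_{t<N}s_t=O\Big(\frac\alpha K\Big),\qquad\sup_\xi\Big|\nu\sum_{t<N}s_te^{i\xi t}\Big|\le C\alpha.\tag{15}$$

It remains to control the higher-order terms. For a sequence $(u_t)_{0\le t\le N}$, let $\|u\|_W$ be the infimum of the total variation of complex measures $\sigma$ with $u_t=\int e^{i\xi t}d\sigma(\xi)$. This is a finite norm, invariant under conjugation.

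Suppose a sequence $\phi$ satisfies $\sup_\xi|\sum_{r<N}\phi_re^{i\xi r}|\le B$. Then

$$\sup_\xi\Big|\sum_{r<N}\phi_ru_re^{-i\xi r}\Big|\le B\|u\|_W,\qquad\Big\|\Big(\sum_{r<t}\phi_ru_r\Big)_t\Big\|_W\le CB\log N\,\|u\|_W.\tag{16}$$

The first bound follows by integrating against $\sigma$. For the second, write

$$\mathbf 1_{r<t}=\frac1{2\pi}\int_{-\pi}^\pi\mathcal D(\xi)e^{i\xi(t-r)}d\xi,\qquad\mathcal D(\xi)=\sum_{l=1}^Ne^{-il\xi},$$

and combine the first bound with $\|\mathcal D\|_{L^1}\le C\log N$.

By (15), both $\phi_t=s_te_t$ and $\phi_t=\nu s_t$ qualify with $B=C\alpha$. Summing (14) and using (16) gives $\|u-1\|_W\le(C/K)\|u\|_W$. For large $K$, this implies $\|u-1\|_W\le C/K$. The first bound in (16), applied to $u-1$ and its conjugate, now gives

$$u_N=1+\sum_{t<N}s_t(e_t-\nu)+O(\alpha/K)=1-\alpha+O(\alpha/K).$$

Fix $K$ so that $|u_N|\le1-\alpha/2$.

Each window thus multiplies every $|z|$ by at most $1-\alpha/2$. Repeat the construction, using the current phases in each window. After $M$ windows, the loss is at most $Ce^{-\alpha M}f_0$. Taking $M=\lceil C\log N\log(2/\varepsilon)\rceil$ proves Theorem 4. □

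### D.3 Proof of Corollary 5

For $\beta<1$,

$$\frac1{\psi_T}-1=(\beta^{-T}-1)\Big(1+\frac1{\delta n}\Big),$$

and for $\beta=1$ the left side equals $T/n$. Since $\delta n\le\frac13$, the least $T$ with $\psi_T\le\varepsilon'$ is $\asymp N_*(\varepsilon')$ for all $\varepsilon'\le\frac12$. Changing $\varepsilon'$ by a constant factor changes $N_*$ by at most a constant factor. Also $N_*\ge n/2$, so the hypothesis $N_*\le c\kappa$ makes $\kappa$ large.

Theorems 2 and 4 now give the upper bound. For the lower bound, suppose $f_T\le\varepsilon f_0$. If $T>\min\{\kappa/100,\,dn/C\}$, we are done. Otherwise Theorem 1(b) gives $\psi_T\le C\varepsilon\le\frac12$, and hence $T\ge cN_*$. □

## E Proof of Theorem 6

**Lower bound.** Suppose first that $\delta\le(\log T)/(8T)$, so that $\beta^T\ge e^{-2\delta T}\ge T^{-1/4}$. Apply Theorem 1(b) with $\kappa=100T$, large $d$, and $x_0$ rescaled to unit norm. Since $f_0\ge\mu/2$,

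$$f_T\ge c\beta^TT^{-3/2}\ge cT^{-7/4}\ge c\,\frac{\log T}{T^2}.$$

Otherwise $H\le1/\delta\le8T/\log T$. Take the scalar problem with $h=1/(2TH)$ and $x_0=1$. By (6), $x_T\ge\frac12$, so

$$f_T\ge\frac h8\ge\frac{\log T}{128\,T^2}.$$

**Upper bound.** Take $\gamma_t=\eta_t=1$ and $\delta=4(\log T)/T<1$. Fix an eigenvalue $h\in[0,1]$ and let $x_{-1}=x_0=1$. Let $z_\pm$ be the roots of $z^2-(1+\beta-h)z+\beta$, with $|z_-|\le|z_+|$. They satisfy $(1-z_+)(1-z_-)=h$. The recurrence gives $x_{t+1}-z_+x_t=z_-^{t+1}(1-z_+)$, and therefore

$$|x_T|\le(1+T|1-z_+|)\,|z_+|^T.$$

If the roots are not real, then $|z_+|^2=\beta$ and $|1-z_+|^2=h\le1$. Thus $hx_T^2\le(1+T)^2T^{-4}$.

If they are real, they lie in $[\beta,1]$. With $y=1-z_+$ we have $h\le\delta y$, and

$$hx_T^2\le\delta y\,(1+Ty)^2e^{-2Ty}\le C\delta/T.$$

Both bounds are $O(\log T/T^2)$. Summing over eigendirections with $\|x_0\|\le1$ completes the proof. □

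## F Larger Constant Learning Rates

Consider a coordinate of curvature 1 with $x_0\ne0$, and a constant learning rate $\eta\ge4$. Put $r_t=p_t/x_t$, so that $r_0=0$. If $r_t\in[-\frac12,0]$, then for every gate

$$\frac{x_{t+1}}{x_t}=1-\eta(1+\gamma_tr_t)\le1-4(1+r_t)\le-2(1+r_t)\le-1.$$

It follows that $r_{t+1}=\beta(1+r_t)x_t/x_{t+1}\in[-\frac12,0]$. By induction, $|x_t|$ never decreases.

For $1<\eta<4$, a run on $\mathcal P_d$ has the same iterates as a run with learning rate 1 and $\kappa$ replaced by $\kappa/\eta>\kappa/4$. Theorems 1 and 3(b) therefore hold for these learning rates too, with different constants.
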